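\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\hD}{\widehat{D}}
\newcommand{\HU}{\textbf{H}\ref{ass:U}}

\title{Wills' lattice point conjecture holds with $\pi$ replaced by $3$, and has a dimension-free analogue for every lattice}
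\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalising constant of the Moreau-Yosida regularisation of a convex body $\K\subset\R^d$ is a rescaled Wills functional. Wills conjectured in 1973 that $\K$ contains at most $\int\exp(-\pi\dist(x,\K)^2)\dd x$ integer points, and Hadwiger disproved this in high dimension. We prove that the inequality holds in every dimension when $\pi$ is replaced by $3$, and that $3$ is the largest constant with this property. Equivalently, $\#(\K\cap\Z^d)\le\sum_i(\pi/3)^{(d-i)/2}\V_i(\K)$, where the $\V_i$ are the intrinsic volumes. For an arbitrary lattice $\Lambda$ we prove, using a recent theorem of Letwin, Reis and Rothvoss, that $\#(\K\cap\Lambda)\le\sum_i7^{d-i}\V_i(\K)/\hD_i(\Lambda)$. Here $(\hD_i)$ is the greatest log-convex minorant of the sequence of minimal sublattice determinants. For each lattice, these coefficients are optimal among log-concave sequences up to the value of the constant $7$. Both results come from inequalities which bound the lattice sum of a log-concave function by the integral of its Moreau-Yosida regularisation.
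\end{abstract}

\section{Introduction}\label{sec:intro}

Distributions constrained to a convex body $\K\subset\R^d$ are often handled by replacing the constraint with a quadratic penalty. The uniform distribution on $\K$ then becomes the distribution with density proportional to $\exp(-\dist(x,\K)^2/(2\lambda))$, where $\lambda>0$ is a regularisation parameter. Brosse, Durmus, Moulines and Pereyra \cite{BDMP17} analysed a Langevin sampler built on this Moreau-Yosida regularisation. Their bounds on the bias rest on the fact that the normalising constant is a polynomial in $\sqrt\lambda$ whose coefficients are the intrinsic volumes of $\K$.

The same quantity was introduced by Wills \cite{Wil73} for a different purpose. In the present language, he conjectured that for $\lambda=1/(2\pi)$ the normalising constant is at least the number of integer points of $\K$. The conjecture fails in high dimension \cite{Had79}. This leaves the question of how much regularisation is needed for a continuous normalising constant to dominate a discrete one, and whether that amount stays bounded as $d\to\infty$. We show that for $\Z^d$ the answer is exactly $\lambda=1/6$. For every other lattice we determine it up to a universal factor. The proofs work with general convex potentials, and this generality is needed even to treat convex bodies.

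Section~\ref{sec:setting} fixes the notation, states the two main theorems and relates them to earlier work. The cubic lattice is treated in Section~\ref{sec:cubic} and general lattices in Section~\ref{sec:general}. Section~\ref{sec:appl} gives consequences for counting and rounding. The proofs are collected in Section~\ref{sec:proofs}.

\section{The Moreau-Yosida envelope and the Wills functional}\label{sec:setting}

\subsection{Presentation of the problem}

We write $\norm{\cdot}$ for the Euclidean norm, $\B(x,r)$ for the closed ball with centre $x$ and radius $r$, and $\kappa_k$ for the volume of the unit ball of $\R^k$. Compact convex sets are assumed non-empty, and a convex body is a compact convex set with interior points. We consider potentials satisfying the following assumption.

\begin{assumption}\label{ass:U}
$U:\R^d\to(-\infty,+\infty]$ is convex, lower semicontinuous and not identically $+\infty$. There exist $a>0$ and $b\in\R$ such that $U(x)\ge a\norm{x}-b$ for all $x$.
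\end{assumption}

The Moreau-Yosida envelope of $U$ is defined by $U^0=U$ and, for $\lambda>0$,
\[
U^\lambda(x)=\inf_{y\in\R^d}\Big\{U(y)+\frac{\norm{x-y}^2}{2\lambda}\Big\}.
\]
Let $\Lambda\subset\R^d$ be a lattice of full rank, with dual lattice $\Lambda^*$. Our aim is to compare the continuous and discrete normalising constants
\[
I_U(\lambda)=\int_{\R^d}\e^{-U^\lambda(x)}\dd x,
\qquad
S_U(\lambda)=\det(\Lambda)\sum_{x\in\Lambda}\e^{-U^\lambda(x)} .
\]

\begin{lemma}\label{lem:basic}
Assume \HU{} and let $\lambda>0$.
\begin{enumerate}[label=\alph*)]
\item $U^\lambda$ is finite and satisfies \HU, and $(U^\lambda)^{t}=U^{\lambda+t}$ for $t\ge0$. There is a constant $C$, depending only on $U$ and $\Lambda$, such that $I_U(\lambda)+S_U(\lambda)\le C\e^{C\lambda}$.
\item For every $x\in\R^d$ there exists $p\in\R^d$ such that
\begin{equation}\label{eq:tangent}
U(x+z)\ge U^\lambda(x)+\ps{p}{z}+\lambda\norm{p}^2/2\qquad\text{for all }z\in\R^d .
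\end{equation}
\item $\log I_U$ is concave on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are standard; see Section~\ref{pf:basic}.
\end{proof}

Let $\K$ be a compact convex set, and let $\iota_\K$ be equal to $0$ on $\K$ and to $+\infty$ elsewhere. The intrinsic volumes of $\K$ are defined by Steiner's formula, $\vol(\K+\B(0,t))=\sum_{k=0}^d\kappa_kt^k\V_{d-k}(\K)$; see \cite[Chapter 4]{Sch14}. Integrating this formula gives Hadwiger's identity \cite{Had75}, which is also the starting point of \cite[Section 3]{BDMP17}:
\begin{equation}\label{eq:wills}
W_\lambda(\K):=I_{\iota_\K}(\lambda)=\int_{\R^d}\e^{-\dist(x,\K)^2/(2\lambda)}\dd x=\sum_{i=0}^d(2\pi\lambda)^{(d-i)/2}\V_i(\K).
\end{equation}
The Wills functional is $W_{1/(2\pi)}(\K)=\sum_i\V_i(\K)$. Wills' conjecture was the inequality
\begin{equation}\label{eq:conj}
\#(\K\cap\Z^d)\le\sum_{i=0}^d\V_i(\K)=\int_{\R^d}\e^{-\pi\dist(x,\K)^2}\dd x ,
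\end{equation}
which is an equality for axis-parallel boxes with integer vertices.

\subsection{Context and contributions}

Our first result identifies the correct constant in \eqref{eq:conj}.

\begin{theorem}\label{thm:cubic}
For every $d\ge1$ and every compact convex set $\K\subset\R^d$,
\begin{equation}\label{eq:main}
\#(\K\cap\Z^d)\le\int_{\R^d}\e^{-3\dist(x,\K)^2}\dd x=\sum_{i=0}^d\Big(\frac\pi3\Big)^{(d-i)/2}\V_i(\K).
\end{equation}
If $3$ is replaced by any larger constant, the inequality fails in all sufficiently large dimensions.
\end{theorem}

Since $\sqrt{\pi/3}=1.0233\ldots$, the conjectured coefficients have to be corrected by less than $2.4\%$ per codimension. Theorem~\ref{thm:cubic} follows from \eqref{eq:wills}, Proposition~\ref{prop:cubic} applied to $U=\iota_\K$, and Proposition~\ref{prop:sharp}.

For a general lattice, let $D_i(\Lambda)$ be the smallest determinant of a sublattice of rank $i$, with $D_0(\Lambda)=1$ and $D_d(\Lambda)=\det\Lambda$. Define $\hD_i(\Lambda)$ by requiring $i\mapsto\log\hD_i(\Lambda)$ to be the greatest convex minorant of $i\mapsto\log D_i(\Lambda)$ on $\{0,\dots,d\}$. Set
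\[
\tau(\Lambda)=\frac{\hD_d(\Lambda)}{\hD_{d-1}(\Lambda)}=\max_{0\le i<d}\Big(\frac{\det\Lambda}{D_i(\Lambda)}\Big)^{1/(d-i)} .
\]
A lattice is called stable if it has determinant $1$ and all its sublattices have determinant at least $1$. For a stable lattice, such as $\Z^d$, all the $\hD_i$ and $\tau$ are equal to $1$.

\begin{theorem}\label{thm:general}
Let $\Lambda\subset\R^d$ be a lattice of full rank. For every compact convex set $\K\subset\R^d$,
\begin{equation}\label{eq:general}
\#(\K\cap\Lambda)\le\sum_{i=0}^d7^{\,d-i}\,\frac{\V_i(\K)}{\hD_i(\Lambda)} .
\end{equation}
Conversely, if a positive log-concave sequence $(c_i)$ satisfies $\#(\K\cap\Lambda)\le\sum_ic_i\V_i(\K)$ for all such $\K$, then $c_i\ge1/\hD_i(\Lambda)$ for all $i$.

Moreover, the inequality $S_U(0)\le I_U(\lambda)$ holds for every $U$ satisfying \HU{} if $\lambda\ge8\tau(\Lambda)^2$, and it fails for some such $U$ if $\lambda<\tau(\Lambda)^2/(2\pi)$.
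\end{theorem}

The leading term of \eqref{eq:general} is exactly $\vol(\K)/\det\Lambda$. Passing to the minorant is necessary: with $D_i$ in place of $\hD_i$, no constant independent of $d$ can play the role of $7$ (Proposition~\ref{prop:minorant}). The upper bounds in Theorem~\ref{thm:general} use one recent result, due to Letwin, Reis and Rothvoss \cite{LRR26} and quoted below as Theorem~\ref{thm:LRR}. If one uses instead the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS24}, our proof gives \eqref{eq:general} with $107(2+\log d)$ in place of $7$. Theorem~\ref{thm:cubic} depends on neither result.

Inequality \eqref{eq:conj} is true for $d\le3$ \cite{Ove75}. Hadwiger \cite{Had79} disproved it for $d\ge441$ using simplices, and Betke and Henk \cite{BH93} for $d\ge207$ using cross-polytopes. The survey \cite{GW93} describes the substitutes that were proposed. Those which keep the correct leading term typically go back to the packing argument $\#(\K\cap\Z^d)\le\vol(\K+[-\frac12,\frac12]^d)$; compare \cite{Dav51}. For a general lattice with covering radius $\mu(\Lambda)$, this argument gives $\det(\Lambda)\#(\K\cap\Lambda)\le\vol(\K+\B(0,\mu(\Lambda)))$. Table~\ref{tab:coef} compares the resulting coefficients with ours. Minimal determinants were used in lattice point inequalities by Schnell \cite{Sch92}. Henk and Wills \cite{HW07} bounded the number of lattice points by the volume and the surface area, with a factorial coefficient. Wang and Xue \cite{WX26} recently proved a sharp bound of a different kind, in terms of the volume and the successive minima of $\K$. We have not found in the literature a bound $\sum_iC^{d-i}\V_i(\K)$ with $C$ independent of $d$, even for $\Z^d$.

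\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $\Lambda=\Z^d$ & $\Lambda$ stable\\
\hline
Wills' conjecture (false) & $1$ & \\
\hline
Packing argument & $\kappa_k(\sqrt d/2)^k$ & $\kappa_k\,\mu(\Lambda)^k$, where $\mu(\Lambda)\ge\sqrt{d/(2\pi\e)}$\\
\hline
Theorems~\ref{thm:cubic} and~\ref{thm:general} & $(\pi/3)^{k/2}$ & $7^k$\\
\hline
\end{tabular}
\caption{Coefficient of $\V_{d-k}(\K)$ in upper bounds on $\#(\K\cap\Lambda)$.}
\label{tab:coef}
\end{table}

Several ideas in the proofs have precedents. Hadwiger \cite{Had75} studied the Wills functional by slicing, and \cite{AHY19} treats its integrand as a sup-convolution of log-concave functions. Our induction on the dimension follows the pattern by which Maurey \cite{Mau91} tensorised inf-convolution inequalities. The auxiliary random vectors of Section~\ref{sec:general} are the dithers of quantisation theory, where sums of dithers are a classical way of making a rounding unbiased \cite{GS93}.

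\section{Sums and integrals on the cubic lattice}\label{sec:cubic}

Summing over a coordinate does not preserve the class of convex bodies, and it does not preserve log-concavity either. Integrating over a coordinate does preserve log-concavity. We therefore replace sums by integrals one coordinate at a time, at the price of a Moreau-Yosida regularisation in that coordinate. The argument applies without change to sheared copies of $\Z^d$.

\begin{proposition}\label{prop:cubic}
Assume \HU. Let $\Lambda=T\Z^d$, where $T$ is lower triangular with unit diagonal. Then
\begin{equation}\label{eq:func}
\sum_{x\in\Lambda}\e^{-U(x)}\le\int_{\R^d}\e^{-U^{1/6}(x)}\dd x .
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{pf:cubic}.
\end{proof}

To see that $1/6$ cannot be lowered, we need an upper bound on $W_\lambda$. For a convex body $\K$, let $s(\K)$ be its surface area divided by its volume. If $\K$ contains a ball of radius $r$, then $\K+\B(0,t)$ lies in a translate of $(1+t/r)\K$, and hence $s(\K)\le d/r$.

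\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=\alph*)]
\item For every convex body $\K$ and every $\lambda>0$,
\begin{equation}\label{eq:Wbound}
W_\lambda(\K)\le\vol(\K)\exp\Big(s(\K)\sqrt{\pi\lambda/2}+\lambda s(\K)^2/2\Big).
\end{equation}
\item Let $0<\lambda<1/6$. There is an integer $m\ge1$ such that the cross-polytopes $\K_d=\{x\in\R^d:\norm{x}_1\le md\}$ satisfy
\[
\liminf_{d\to\infty}\frac1d\log\frac{\#(\K_d\cap\Z^d)}{W_\lambda(\K_d)}>0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{pf:sharp}.
\end{proof}

Taking $\lambda=1/(2\pi)$ shows that \eqref{eq:conj} fails by a factor exponential in $d$, and that it does so because $\pi>3$.

\section{Sums and integrals on an arbitrary lattice}\label{sec:general}

\subsection{Comparison through a dither}

A general lattice has no preferred coordinates, and we use a different argument. Call a random vector $\xi$ in $\R^d$ a \emph{$v$-dither} for $\Lambda$, where $v>0$, if its image in the torus $\R^d/\Lambda$ is uniformly distributed and
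\[
\E\,\e^{\ps{p}{\xi}}\le\e^{v\norm{p}^2/2}\qquad\text{for all }p\in\R^d .
\]
The second condition implies $\E\xi=0$. The first implies that, for measurable $g\ge0$,
\begin{equation}\label{eq:unfold}
\det(\Lambda)\sum_{x\in\Lambda}\E\,g(x+\xi)=\int_{\R^d}g(y)\dd y .
\end{equation}

\begin{proposition}\label{prop:dither}
Assume \HU{} and suppose that $\Lambda$ has a $v$-dither $\xi$. Then
\begin{enumerate}[label=\alph*)]
\item $I_U(0)\le S_U(v)$;
\item $\displaystyle\det(\Lambda)\sum_{x\in\Lambda,\ U(x)<\infty}\e^{-2U(x)}\,\E\,\e^{U^{9v}(x+\xi)}\le S_U(9v)$;
\item $S_U(0)\le I_U(18v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{pf:dither}.
\end{proof}

Part a) is a pointwise estimate. Part c) cannot be proved pointwise, because a lattice point at a sharp corner of $\K$ is typically moved by $\xi$ to a distance of order $\sqrt{vd}$ from $\K$. Part b) controls the total weight of such points. Its proof dominates $\xi$ by a random vector with values in $\Lambda$, which can then be removed by a translation of the lattice.

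\subsection{From dithers to determinants}

We use the following case of the log-concave lifting theorem of \cite[Theorem 1.1]{LRR26}.

\begin{theorem}[Letwin, Reis and Rothvoss]\label{thm:LRR}
Let $M\subset\R^n$ be a stable lattice of full rank and let $\alpha=2\pi/\e$. There is a probability density $f$ on $\R^n$ such that $x\mapsto f(x)\e^{\alpha\norm{x}^2/2}$ is log-concave and the image of $f(x)\dd x$ in $\R^n/M^*$ is uniform.
\end{theorem}

The value of $\alpha$ affects only our numerical constants. The number $7$ in \eqref{eq:general} is an upper bound for $6\sqrt{\pi/\alpha}$. The canonical filtration of Stuhler \cite{Stu76} and Grayson \cite{Gra84} reduces a general lattice to stable ones, and gives the following statement.

\begin{lemma}\label{lem:filtration}
Let $\Lambda\subset\R^d$ be a lattice of full rank and let $v_0=\e/(2\pi)$.
\begin{enumerate}[label=\alph*)]
\item $\Lambda$ has a $v_0\tau(\Lambda)^2$-dither.
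\item There is a symmetric positive definite matrix $A$ such that $A\Lambda$ has determinant $1$ and has a $v_0$-dither. For each $i$, the product of the $i$ largest eigenvalues of $A$ is $1/\hD_i(\Lambda)$.
\end{enumerate}
Without Theorem~\ref{thm:LRR}, the same statements hold with $v_0=100(2+\log d)^2$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:filtration}.
\end{proof}

It remains to control the effect of $A$ on intrinsic volumes. The next lemma refines the fact that they decrease under linear contractions \cite{PP13}.

\begin{lemma}\label{lem:linear}
Let $A$ be symmetric positive definite, with eigenvalues $a_1\ge\dots\ge a_d$. For every compact convex set $\K$ and every $1\le i\le d$, we have $\V_i(A\K)\le a_1\cdots a_i\,\V_i(\K)$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:linear}.
\end{proof}

Theorem~\ref{thm:general} is deduced from these results in Section~\ref{pf:general}. The last proposition of this section explains why it involves $\hD_i$ and not $D_i$.

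\begin{proposition}\label{prop:minorant}
There is a universal constant $c>0$ such that, for all sufficiently large $d$, some lattice $\Lambda\subset\R^d$ and some compact convex set $\K$ satisfy
\[
\#(\K\cap\Lambda)>\sum_{i=0}^d(c\sqrt d)^{\,d-i}\,\frac{\V_i(\K)}{D_i(\Lambda)} .
\]
\end{proposition}
\begin{proof}
See Section~\ref{pf:minorant}.
\end{proof}

\section{Application to counting and rounding}\label{sec:appl}

In \cite{BDMP17}, the regularised measure $\nu^\lambda(\mathrm{d}x)\propto\exp(-\dist(x,\K)^2/(2\lambda))\dd x$ is shown to be close to the uniform distribution on $\K$ when $\sqrt\lambda\,d/r$ is small, where $r$ is the radius of a ball contained in $\K$. The next corollary says that restricting $\K$ to a lattice has an effect no larger than that of a regularisation with $\sqrt\lambda$ of order $\tau(\Lambda)$.

\begin{corollary}\label{cor:count}
There is a universal constant $C$ with the following properties. Let $\K$ be a convex body and $\Lambda$ a lattice of full rank in $\R^d$, and put $\theta=\tau(\Lambda)s(\K)$.
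\begin{enumerate}[label=\alph*)]
\item We have
\[
1-C\theta\le\frac{\det(\Lambda)\,\#(\K\cap\Lambda)}{\vol(\K)}\le\exp(4\theta+4\theta^2).
\]
\item Suppose that $\K\cap\Lambda\ne\emptyset$. Let $\xi$ be a $v$-dither for $\Lambda$ with $v=\e\,\tau(\Lambda)^2/(2\pi)$. Draw $Y$ from $\nu^{9v}$, then draw $\xi'$ from the conditional law of $\xi$ given $\xi\equiv Y$ modulo $\Lambda$. The law of the lattice point $X=Y-\xi'$ is within $C\sqrt\theta$, in total variation, of the uniform distribution on $\K\cap\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{pf:count}.
\end{proof}

In particular, for stable lattices the number of lattice points is asymptotic to the volume as soon as $r/d\to\infty$, uniformly in the lattice and in the body. The packing argument needs at least $r/d^{3/2}\to\infty$. For $\Z^d$ and polytopes with $N$ facets, Kannan and Vempala \cite{KV97} showed that $r$ of order $d\sqrt{\log N}$ gives a constant factor approximation. For $\Z^d$, the lower bound in a) is known with the optimal constant $1/2$ \cite{BHW72}. Part b) is a statement about distributions: we do not claim that $\xi'$ can be drawn efficiently for a general lattice.

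\section{Proofs}\label{sec:proofs}

We use Pr\'ekopa's theorem \cite{Pre73} in the following form: if $F(t,y)$ is jointly convex, then $t\mapsto\int\e^{-F(t,y)}\dd y$ is log-concave.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{pf:basic}

The function $(x,y,\lambda)\mapsto U(y)+\norm{x-y}^2/(2\lambda)$ is jointly convex for $\lambda>0$. Hence so is its infimum over $y$, namely $(x,\lambda)\mapsto U^\lambda(x)$. The identity $(U^\lambda)^t=U^{\lambda+t}$ follows by minimising a quadratic function. From $U(y)\ge a\norm{x}-a\norm{x-y}-b$ we obtain
\[
U^\lambda(x)\ge a\norm{x}-b-\lambda a^2/2 .
\]
This proves a), and c) follows from Pr\'ekopa's theorem.

For b), let $y$ attain the infimum defining $U^\lambda(x)$ and put $p=(x-y)/\lambda$. By optimality, $p$ is a subgradient of $U$ at $y$. Thus $U(x+z)\ge U(y)+\lambda\norm{p}^2+\ps{p}{z}$, while $U^\lambda(x)=U(y)+\lambda\norm{p}^2/2$.

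\subsection{Proof of Proposition~\ref{prop:cubic}}\label{pf:cubic}

In this proof $\lambda=1/6$. We prove \eqref{eq:func} for every convex $U:\R^d\to(-\infty,+\infty]$ which is bounded below by some function $a\norm{x}-b$ with $a>0$. Lower semicontinuity is not needed, and the case $U\equiv+\infty$ is trivial.

\paragraph{A scalar inequality.}
Put $G(s)=\lambda\int_0^s\e^{-\lambda u^2/2}\dd u$. This function is odd and $G(+\infty)=\frac12\sqrt{\pi/3}>\frac12$. We claim that
\begin{equation}\label{eq:scalar}
sG(s)+\e^{-\lambda s^2/2}\ge\frac s2\coth\frac s2\qquad\text{for all }s\in\R,
\end{equation}
where the right-hand side is $1$ at $s=0$. Both sides are even and they agree at $0$. For $s>0$, let
\[
H(s)=G(s)+\frac{\e^{-s^2/12}}{s}-\frac12\coth\frac s2 .
\]
Then $H(0+)=0$ and
\[
H'(s)=\frac1{4\sinh^2(s/2)}-\frac{\e^{-s^2/12}}{s^2}.
\]
Since $(2k+1)!\ge6^kk!$, comparing power series gives $\sinh u\le u\,\e^{u^2/6}$ for $u\ge0$. Taking $u=s/2$ shows that $H'\ge0$. Hence $H\ge0$, which is \eqref{eq:scalar}.

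\paragraph{Dimension one.}
The integers at which $U$ is finite form an interval. It is therefore enough to bound $\sum_{n=j}^kf_n$, where $f_n=\e^{-U(n)}$ and $j\le k$ are integers at which $U$ is finite. Let $P$ be the function which agrees with $U$ at $j,\dots,k$, is affine between consecutive integers, and equals $+\infty$ outside $[j,k]$. Then $P$ is convex and $P\ge U$, so $P^\lambda\ge U^\lambda$. It suffices to show that $\sum_{n=j}^kf_n\le\int\e^{-P^\lambda}$.

For $j\le n<k$, put $s_n=U(n+1)-U(n)$ and $m_n=\int_n^{n+1}\e^{-P}$. Direct integration gives
\begin{equation}\label{eq:cell}
f_n-f_{n+1}=s_nm_n,\qquad\frac{f_n+f_{n+1}}2=m_n\,\frac{s_n}2\coth\frac{s_n}2 .
\end{equation}
Set $s_{j-1}=-\infty$ and $s_k=+\infty$. If $s$ is a subgradient of $P$ at $y$, then $P^\lambda(y+\lambda s)=P(y)+\lambda s^2/2$. Up to endpoints, the real line is the disjoint union of the intervals $n+\lambda(s_{n-1},s_n)$ for $j\le n\le k$ and the intervals $(n,n+1)+\lambda s_n$ for $j\le n<k$. Integrating over each of them, we get
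\begin{align*}
\int_\R\e^{-P^\lambda}
&=\sum_{n=j}^kf_n\{G(s_n)-G(s_{n-1})\}+\sum_{n=j}^{k-1}m_n\e^{-\lambda s_n^2/2}\\
&=G(+\infty)(f_j+f_k)+\sum_{n=j}^{k-1}m_n\big\{s_nG(s_n)+\e^{-\lambda s_n^2/2}\big\}\\
&\ge\frac{f_j+f_k}2+\sum_{n=j}^{k-1}\frac{f_n+f_{n+1}}2=\sum_{n=j}^kf_n .
\end{align*}
The second line uses summation by parts and the first identity in \eqref{eq:cell}. The third line uses \eqref{eq:scalar} and the second identity in \eqref{eq:cell}.

\paragraph{Induction on the dimension.}
Let $d\ge2$ and write points of $\R^d$ as $(t,x)\in\R\times\R^{d-1}$. Define
\[
F(t,y)=\inf_{x\in\R^{d-1}}\{U(t,x)+3\norm{x-y}^2\},\qquad
\e^{-\psi(t)}=\int_{\R^{d-1}}\e^{-F(t,y)}\dd y .
\]
The function $F$ is jointly convex, and $F(t,y)\ge\frac a2(|t|+\norm{y})-b'$ for some $b'$. Hence $\psi(t)\ge\frac a2|t|-b''$ for some $b''$, and $\psi$ is convex by Pr\'ekopa's theorem.

The first coordinate of a point of $\Lambda$ is an integer. For $t\in\Z$, the slice $\{x:(t,x)\in\Lambda\}$ is a translate of a lattice of the same form in $\R^{d-1}$. The right-hand side of \eqref{eq:func} is unchanged when $U$ is translated, so the induction hypothesis applies to each slice. Using it, and then the one-dimensional case, we obtain
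\begin{equation}\label{eq:ind}
\sum_{(t,x)\in\Lambda}\e^{-U(t,x)}\le\sum_{t\in\Z}\e^{-\psi(t)}\le\int_\R\e^{-\psi^\lambda(u)}\dd u .
\end{equation}
For all $t,u,y$ we have $F(t,y)+3(t-u)^2\ge U^\lambda(u,y)$. Therefore
\[
\e^{-\psi^\lambda(u)}=\sup_{t\in\R}\int_{\R^{d-1}}\e^{-F(t,y)-3(t-u)^2}\dd y\le\int_{\R^{d-1}}\e^{-U^\lambda(u,y)}\dd y .
\]
Inserting this in \eqref{eq:ind} gives \eqref{eq:func}.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

a) Let $\rho$ be the norm of a standard Gaussian vector in $\R^2$. Then $\mathbb{P}(\rho\ge t)=\e^{-t^2/2}$ and $\E\rho=\sqrt{\pi/2}$. By Fubini's theorem, $W_\lambda(\K)=\E\vol(\K+\B(0,\sqrt\lambda\rho))$. By the Brunn-Minkowski inequality, $t\mapsto\log\vol(\K+\B(0,t))$ is concave, and its derivative at $0$ is $s(\K)$. Hence
\[
W_\lambda(\K)\le\vol(\K)\,\E\,\e^{s(\K)\sqrt\lambda\rho}.
\]
Gaussian concentration for $1$-Lipschitz functions gives $\E\,\e^{t\rho}\le\e^{t\E\rho+t^2/2}$, and \eqref{eq:Wbound} follows.

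\medskip
b) Fix an integer $m\ge1$. The body $\K_d$ has volume $(2md)^d/d!\le(2\e m)^d$. It contains $\B(0,m\sqrt d)$, so $s(\K_d)\le\sqrt d/m$. By \eqref{eq:Wbound},
\begin{equation}\label{eq:up}
\limsup_{d\to\infty}\frac1d\log W_\lambda(\K_d)\le\log(2\e m)+\frac\lambda{2m^2}.
\end{equation}
Define $a>0$ by $\sinh a=1/m$. Let $N\in\Z^d$ have independent coordinates, each equal to $n$ with probability $\tanh(a/2)\e^{-a|n|}$. Then $\E|N_1|=1/\sinh a=m$. By the central limit theorem, the probability that $md-\sqrt d\le\norm{N}_1\le md$ has a positive limit. Each integer point in this shell belongs to $\K_d$ and has probability at most $\tanh(a/2)^d\e^{-a(md-\sqrt d)}$. Hence
\begin{equation}\label{eq:low}
\liminf_{d\to\infty}\frac1d\log\#(\K_d\cap\Z^d)\ge\log\coth\frac a2+am .
\end{equation}
The right-hand side of \eqref{eq:low} minus that of \eqref{eq:up} equals
\[
2\log\cosh\frac a2+\frac a{\sinh a}-1-\frac\lambda2\sinh^2a=\Big(\frac1{12}-\frac\lambda2\Big)a^2+O(a^4).
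\]
Since $\lambda<1/6$, this is positive when $m$ is large enough.

\subsection{Proof of Proposition~\ref{prop:dither}}\label{pf:dither}

a) Apply \eqref{eq:tangent} with $\lambda=v$. For every $x$,
\[
\E\,\e^{-U(x+\xi)}\le\e^{-U^v(x)-v\norm{p}^2/2}\,\E\,\e^{-\ps{p}{\xi}}\le\e^{-U^v(x)} .
\]
Summing over $x\in\Lambda$ and using \eqref{eq:unfold} gives the claim.

\medskip
b) Let $T_1,T_2$ be independent and uniform on $\R^d/\Lambda$, and put $T_3=-T_1-T_2$. These three variables are uniform and pairwise independent. Given them, draw $\xi_1,\xi_2,\xi_3$ independently, where $\xi_j$ has the conditional law of $\xi$ given that its class modulo $\Lambda$ is $T_j$. Then $\xi_1,\xi_2,\xi_3$ are pairwise independent copies of $\xi$, and
\[
Z=\xi_1+\xi_2+\xi_3\in\Lambda\quad\text{almost surely}.
\]
Pairwise independence has two consequences. First, $\E[Z\mid\xi_1]=\xi_1$. Second, $Z$ is the average of the three vectors $\frac32(\xi_j+\xi_k)$, $j<k$, so convexity of the exponential gives
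\begin{equation}\label{eq:Zsub}
\E\,\e^{2\ps{p}{Z}}\le\E\,\e^{3\ps{p}{\xi_1+\xi_2}}\le\e^{9v\norm{p}^2}\qquad\text{for all }p\in\R^d .
\end{equation}
Let $\lambda=9v$. By \eqref{eq:tangent} and \eqref{eq:Zsub}, for every $y\in\R^d$,
\begin{equation}\label{eq:back}
\E\,\e^{-2U(y-Z)}\le\e^{-2U^\lambda(y)-\lambda\norm{p}^2}\,\E\,\e^{2\ps{p}{Z}}\le\e^{-2U^\lambda(y)} .
\end{equation}
The function $\e^{U^\lambda}$ is convex and positive. By the conditional Jensen inequality, $\E\,\e^{U^\lambda(x+\xi)}\le\E\,\e^{U^\lambda(x+Z)}$ for every $x$. Since $Z\in\Lambda$, we may substitute $y=x+Z$ in a sum over $\Lambda$. All terms being non-negative, this gives
\begin{align*}
\sum_{x\in\Lambda,\ U(x)<\infty}\e^{-2U(x)}\,\E\,\e^{U^\lambda(x+\xi)}
&\le\E\sum_{x\in\Lambda}\e^{-2U(x)+U^\lambda(x+Z)}\\
&=\sum_{y\in\Lambda}\e^{U^\lambda(y)}\,\E\,\e^{-2U(y-Z)}\le\sum_{y\in\Lambda}\e^{-U^\lambda(y)},
\end{align*}
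where the last step is \eqref{eq:back}.

\medskip
c) Keep $\lambda=9v$ and write
\[
\e^{-U(x)}=\e^{-U(x)+U^\lambda(x+\xi)/2}\cdot\e^{-U^\lambda(x+\xi)/2}.
\]
Take expectations, sum over $x\in\Lambda$ and apply the Cauchy-Schwarz inequality. By b) and \eqref{eq:unfold},
\[
S_U(0)^2\le S_U(\lambda)\,I_U(\lambda).
\]
The right-hand side still contains a lattice sum, which we remove by iteration. By Lemma~\ref{lem:basic}-a), the last inequality applies to $U^{k\lambda}$ for every integer $k\ge0$, and reads $S_U(k\lambda)^2\le S_U((k+1)\lambda)I_U((k+1)\lambda)$. By induction, for every $n\ge1$,
\[
S_U(0)\le S_U(n\lambda)^{2^{-n}}\prod_{k=1}^nI_U(k\lambda)^{2^{-k}} .
\]
By Lemma~\ref{lem:basic}-a) again, $\limsup_nS_U(n\lambda)^{2^{-n}}\le1$. Also $\log I_U(k\lambda)$ is non-decreasing in $k$ and grows at most linearly, so the product converges. Finally $\sum_{k\ge1}2^{-k}=1$ and $\sum_{k\ge1}k2^{-k}=2$. The concavity of $\log I_U$ and Jensen's inequality therefore give
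\[
S_U(0)\le\exp\Big(\sum_{k\ge1}2^{-k}\log I_U(k\lambda)\Big)\le I_U(2\lambda)=I_U(18v).
\]

\subsection{Proof of Lemma~\ref{lem:filtration}}\label{pf:filtration}

\paragraph{Stable lattices.}
Let $M$ be a stable lattice of rank $n\le d$, and identify its span with $\R^n$. The dual of a stable lattice is stable \cite[Section 2]{RS24}. Theorem~\ref{thm:LRR} applied to $M^*$ gives a density $f$ which is uniform modulo $M$. After a translation we may assume that $f$ is centred. Every exponential tilt of $f$ is $\alpha$-strongly log-concave, so its covariance is at most $\alpha^{-1}$ times the identity by the Brascamp-Lieb inequality. These covariances are the Hessians of the logarithmic Laplace transform of $f$. Hence $f$ is the density of a $v_0$-dither for $M$, with $v_0=1/\alpha=\e/(2\pi)$.

Here is the substitute which avoids Theorem~\ref{thm:LRR}. Let $t=10(2+\log d)$. The reverse Minkowski theorem \cite{RS24}, applied to the stable lattice $M^*$, states that $\sum_{w\in M^*}\e^{-\pi t^2\norm{w}^2}\le3/2$. Put $g(x)=t^{-n}\e^{-\pi\norm{x}^2/t^2}$. By Poisson summation, $\sum_{z\in M}g(x+z)\ge1/2$ for all $x$. So $f(x)=g(x)/\sum_{z\in M}g(x+z)$ is an even probability density, it is uniform modulo $M$, and $f\le2g$. If $\xi$ has density $f$ and $u=t^2\norm{p}^2/(4\pi)$, then
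\[
\E\,\e^{\ps{p}{\xi}}=\E\cosh\ps{p}{\xi}\le2\e^u .
\]
For $u\ge1$ this is at most $\e^{5u}$. For $0<u<1$, apply it to $p/\sqrt u$ and use $\cosh(\sqrt u\,y)-1\le u(\cosh y-1)$. This gives the bound $1+(2\e-1)u\le\e^{5u}$. As $5u\le t^2\norm{p}^2/2$, the vector $\xi$ is a $t^2$-dither for $M$.

\paragraph{General lattices.}
We recall the canonical filtration; see \cite{Stu76,Gra84} or \cite[Section 2]{RS24}. There is a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_m=\Lambda$ such that the points $(\operatorname{rank}\Lambda_j,\log\det\Lambda_j)$ are the vertices of the graph of $i\mapsto\log\hD_i(\Lambda)$. Let $E_j$ be the orthogonal complement of $\operatorname{span}\Lambda_{j-1}$ in $\operatorname{span}\Lambda_j$. Let $M_j$ be the orthogonal projection of $\Lambda_j$ on $E_j$, and let $\log\tau_j$ be the slope of the $j$-th edge of the graph. Then $\tau_1<\dots<\tau_m=\tau(\Lambda)$, and each $\tau_j^{-1}M_j$ is stable.

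Choose independent $v_0\tau_j^2$-dithers $\xi_j\in E_j$ for the lattices $M_j$, and let $\xi=\sum_j\xi_j$. Since the $E_j$ are orthogonal, $\E\,\e^{\ps{p}{\xi}}\le\exp(v_0\tau_m^2\norm{p}^2/2)$. Let $w\in\Lambda^*\setminus\{0\}$, and let $j$ be the smallest index such that $w$ is not orthogonal to $\Lambda_j$. The projection of $w$ on $E_j$ is then a non-zero element of $M_j^*$, so $\E\exp(2\pi\mathrm{i}\ps{w}{\xi_j})=0$. By independence, $\E\exp(2\pi\mathrm{i}\ps{w}{\xi})=0$. Thus $\xi$ is uniform modulo $\Lambda$, which proves a).

For b), let $A$ act on $E_j$ as multiplication by $\tau_j^{-1}$. By the definition of the $\tau_j$, the product of its $i$ largest eigenvalues is $1/\hD_i(\Lambda)$. In particular $\det(A\Lambda)=1$. The lattices $A\Lambda_j$ have the same spans as the $\Lambda_j$, and their projections on the $E_j$ are the stable lattices $\tau_j^{-1}M_j$. The construction above then gives a $v_0$-dither for $A\Lambda$.

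\subsection{Proof of Lemma~\ref{lem:linear}}\label{pf:linear}

Let $\mathsf{L}$ be a compact convex set. By the Gaussian form of Kubota's formula \cite{Tsi85}, $\V_i(\mathsf{L})=\gamma_i\,\E\vol_i(\Gamma\mathsf{L})$. Here $\Gamma$ is an $i\times d$ matrix with independent standard Gaussian entries, and $\gamma_i>0$ depends only on $i$.

For an $i\times d$ matrix $Q$ with first row $q$ and remaining rows $Q'$, the volume $\vol_i(Q\mathsf{L})$ is a convex function of $q$. Indeed, it is the integral over $u\in Q'\mathsf{L}$ of the length of the interval $\{\ps{q}{x}:x\in\mathsf{L},\ Q'x=u\}$, and this length is convex in $q$. For $i=1$ there is a single interval and no integral.

Let $\chi$ be the norm of a standard Gaussian vector in $\R^i$, and let $g_1,\dots,g_i$ be standard Gaussian vectors in $\R^{d-1}$, all independent. For $a,b\in\R$, let $Q_{a,b}$ have rows $(a\chi,bg_1),(0,g_2),\dots,(0,g_i)$, and put $\Phi(a,b)=\gamma_i\,\E\vol_i(Q_{a,b}\mathsf{L})$. Apply to $\Gamma$ an orthogonal map of $\R^i$ which depends only on its first column and sends that column to the positive first axis. This does not change the law of the other columns, so for $a>0$,
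\[
\V_i\big(\operatorname{diag}(a,1,\dots,1)\mathsf{L}\big)=\Phi(a,1).
\]
The function $\Phi$ is convex and satisfies $\Phi(ta,tb)=|t|\Phi(a,b)$. It is even in $b$ because $g_1$ is symmetric, and hence it is also even in $a$. It is therefore non-decreasing in each variable on $[0,\infty)^2$, which gives $\Phi(a,1)\le\max(a,1)\Phi(1,1)$.

So stretching one direction by a factor $a$ multiplies $\V_i$ by at most $\max(a,1)$. Apply this successively to the eigendirections of $A/a_i$. Since $\V_i$ is homogeneous of degree $i$,
\[
\V_i(A\K)\le a_i^{\,i}\prod_{j=1}^d\max(a_j/a_i,1)\,\V_i(\K)=a_1\cdots a_i\,\V_i(\K).
\]

\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

Let $A$ be given by Lemma~\ref{lem:filtration}-b). Apply Proposition~\ref{prop:dither}-c) to the lattice $A\Lambda$ and the potential $\iota_{A\K}$. By \eqref{eq:wills} and Lemma~\ref{lem:linear},
\[
\#(\K\cap\Lambda)=\#(A\K\cap A\Lambda)\le W_{18v_0}(A\K)\le\sum_{i=0}^d(36\pi v_0)^{(d-i)/2}\frac{\V_i(\K)}{\hD_i(\Lambda)} .
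\]
For $v_0=\e/(2\pi)$ we have $36\pi v_0=18\e<49$, which proves \eqref{eq:general}. For $v_0=100(2+\log d)^2$ we have $\sqrt{36\pi v_0}<107(2+\log d)$, which gives the variant announced after the theorem. Next, Lemma~\ref{lem:filtration}-a) and Proposition~\ref{prop:dither}-c) give $S_U(0)\le I_U(9\e\,\tau(\Lambda)^2/\pi)$. Since $9\e/\pi<8$ and $I_U$ is non-decreasing, $S_U(0)\le I_U(\lambda)$ for all $\lambda\ge8\tau(\Lambda)^2$.

Now suppose that $\#(\K\cap\Lambda)\le\sum_ic_i\V_i(\K)$ for all compact convex $\K$. Taking $\K=\{0\}$ gives $c_0\ge1$. For $i\ge1$, let $\K_R$ be the ball of radius $R$ in the span of a sublattice of rank $i$ and determinant $D_i(\Lambda)$. Then $\V_j(\K_R)=0$ for $j>i$, and $\V_j(\K_R)=o(\V_i(\K_R))$ for $j<i$ as $R\to\infty$. Also $\#(\K_R\cap\Lambda)\sim\V_i(\K_R)/D_i(\Lambda)$. Hence
\begin{equation}\label{eq:nec}
c_i\ge1/D_i(\Lambda)\qquad\text{for all }0\le i\le d .
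\end{equation}
If $(c_i)$ is log-concave, then $-\log c_i$ is a convex minorant of $\log D_i(\Lambda)$, and so $c_i\ge1/\hD_i(\Lambda)$. Finally, if $S_U(0)\le I_U(\lambda)$ for all $U=\iota_\K$, then \eqref{eq:nec} applies to $c_i=(2\pi\lambda)^{(d-i)/2}/\det\Lambda$. This gives $2\pi\lambda\ge\tau(\Lambda)^2$.

\subsection{Proof of Proposition~\ref{prop:minorant}}\label{pf:minorant}

By the Minkowski-Hlawka theorem, there are a universal constant $c_0>0$ and a lattice $\Lambda$ of determinant $1$ whose non-zero dual vectors all have length at least $\ell=c_0\sqrt d$. By duality and Minkowski's first theorem,
\begin{equation}\label{eq:Dlow}
D_{d-k}(\Lambda)=D_k(\Lambda^*)\ge\kappa_k(\ell/2)^k\qquad\text{for }1\le k\le d .
\end{equation}
Let $\B=\B(0,d)$, let $y$ be uniform in a fundamental domain of $\Lambda$, and let $\K_y$ be the convex hull of $(y+\B)\cap\Lambda$. If this set is empty, we assign it zero intrinsic volumes. Then $\E\,\#(\K_y\cap\Lambda)=\vol(\B)$.

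If $x=\sum_jt_jz_j$ is a convex combination of points $z_j\in(y+\B)\cap\Lambda$, then
\[
\norm{x-y}^2=\sum_jt_j\norm{z_j-y}^2-\sum_jt_j\norm{z_j-x}^2\le d^2-\dist(x,\Lambda)^2 .
\]
Let $\rho=\sqrt d/5$. For fixed $u\in\B$, the probability that $\dist(y+u,\Lambda)\le\rho$ is at most $\kappa_d\rho^d\le(2\pi\e/25)^{d/2}$, which tends to $0$. Outside this event, $y+u\in\K_y$ forces $\norm{u}^2\le d^2-\rho^2$. Therefore
\[
\frac{\E\vol(\K_y)}{\vol(\B)}\le\Big(1-\frac{\rho^2}{d^2}\Big)^{d/2}+o(1)\le\e^{-1/50}+o(1).
\]
For $k\ge1$, the monotonicity of intrinsic volumes gives
\[
\V_{d-k}(\K_y)\le\V_{d-k}(\B)=\binom dk\frac{\vol(\B)}{\kappa_kd^k}\le\frac{\vol(\B)}{k!\,\kappa_k}.
\]
Moreover $k!\,\kappa_k^2\ge1$, because $k!\ge(k/\e)^k$ and $\kappa_k\ge(2/\sqrt k)^k$. Combining these bounds with \eqref{eq:Dlow},
\[
\frac1{\vol(\B)}\,\E\sum_{i=0}^d(c\sqrt d)^{\,d-i}\frac{\V_i(\K_y)}{D_i(\Lambda)}\le\e^{-1/50}+o(1)+\sum_{k\ge1}\Big(\frac{2c}{c_0}\Big)^k .
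\]
For $c=c_0/400$ and $d$ large, the right-hand side is less than $1$. The required inequality therefore holds for some $\K_y$, which is then non-empty.

\subsection{Proof of Corollary~\ref{cor:count}}\label{pf:count}

Let $v=\e\,\tau(\Lambda)^2/(2\pi)$. The letters $C_1,C_2,C_3$ denote universal constants. By \eqref{eq:Wbound},
\begin{equation}\label{eq:small}
W_\lambda(\K)\le(1+C_1\theta)\vol(\K)\qquad\text{whenever }\lambda\le27v\text{ and }\theta\le1 .
\end{equation}

a) The upper bound follows from Theorem~\ref{thm:general} and \eqref{eq:Wbound} with $\lambda=8\tau(\Lambda)^2$. For the lower bound, put $t=2\sqrt{v\log2}$ and $\K'=\{x:\B(x,t)\subset\K\}$. By the coarea formula and the monotonicity of surface area, $\vol(\K')\ge(1-t\,s(\K))\vol(\K)$. By taking $C$ large, we may assume that $\theta\le1$ and that $\K'$ is non-empty.

Let $h(x)=\exp(-\dist(x,\K')^2/(4v))$. We have $h\le1$ everywhere and $h\le1/2$ outside $\K$, so $2h^2-h\le\mathbf{1}_\K$. Apply Proposition~\ref{prop:dither}-a) to $\iota_{\K'}$ and Proposition~\ref{prop:dither}-c) to $\iota_{\K'}^{2v}$. This gives
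\[
\det(\Lambda)\,\#(\K\cap\Lambda)\ge\det(\Lambda)\sum_{x\in\Lambda}\{2h(x)^2-h(x)\}\ge2\vol(\K')-W_{20v}(\K').
\]
Since $W_{20v}(\K')\le W_{20v}(\K)$, the right-hand side is at least $(1-C_2\theta)\vol(\K)$ by \eqref{eq:small}.

\medskip
b) We may assume that $\theta$ is smaller than a suitable universal constant. Let $U=\iota_\K$ and $\lambda=9v$. By the construction of $(X,\xi')$, for measurable $g\ge0$,
\[
\E\,g(X,\xi')=\frac{\det\Lambda}{I_U(\lambda)}\sum_{x\in\Lambda}\E\big[g(x,\xi)\,\e^{-U^\lambda(x+\xi)}\big].
\]
Define the weight $\omega=\mathbf{1}_\K(X)\,\e^{U^\lambda(Y)}I_U(\lambda)/S_U(0)$. The last formula shows that $\E\omega=1$, and that $X$ is uniform on $\K\cap\Lambda$ under the probability measure with density $\omega$. By Proposition~\ref{prop:dither}-b) and c), then \eqref{eq:small} and part a) above,
\[
\E\,\omega^2\le\frac{I_U(\lambda)S_U(\lambda)}{S_U(0)^2}\le\frac{W_{9v}(\K)\,W_{27v}(\K)}{S_U(0)^2}\le1+C_3\theta .
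\]
The total variation distance is at most $\E|\omega-1|\le\sqrt{C_3\theta}$.

\end{document}
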